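\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mdframed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newenvironment{Msg}[1]{\begin{mdframed}[linewidth=1pt]\centerline{\bfseries #1}\smallskip\noindent\ignorespaces}{\end{mdframed}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Obj}{\mathbf{Obj}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nr}[1]{\|#1\|_{*}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
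\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\begin{document}
\title{Deep Contrastive Learning Provably Recovers\\ Hierarchical Sparse Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What does each layer of a deep network learn from a contrastive loss? Can it learn features that supervised training fails to find? Wen and Li (2021) analyzed one layer on sparse coding data and left open the case of deep networks on hierarchical sparse coding data.

We answer both questions for a hierarchy in which each sparse code sets the firing rates of the code below it, through an unknown and possibly dense dictionary. The learner is a deep GELU, SiLU or softplus network with batch normalization. Its objective is a weighted sum of InfoNCE losses over the layers, and its only augmentation is a random mask on the input. We prove that \textbf{every approximate second-order stationary point recovers the whole hierarchy}: each neuron of layer $\ell$ represents one latent variable of level $\ell$, and no variable is missed. Noisy gradient descent on all layers at once therefore succeeds in polynomial time from any unit-norm initialization. In input dimension $n$, the depth can reach $\Theta(\log\log n)$ for fully connected networks and $\Theta(\log n)$ for locally connected ones. In the latter case the top-level features require $\exp(n^{\Omega(1)})$ resources for one-hidden-layer networks, for correlational statistical query learners, and for supervised gradient flow started from zero output. The proof rests on a principle we call \textbf{feature unmixing}.
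\end{abstract}

\section{Introduction}

Contrastive learning \cite{oord,simclr,moco} trains a network to recognize two views of the same input. It uses no labels, yet its features can transfer better than supervised ones \cite{moco}. The usual explanation is that the network builds abstract features out of simple ones, layer by layer. A proof has to control a nonconvex objective in which the input of every hidden layer is itself being learned.

Wen and Li \cite{wenli} treated the first layer. For data $x=Mz+\xi$ with a sparse code $z$ and dense noise $\xi$, they showed that complementary random masks make the noise of the two views independent, and that a one-layer network then learns the columns of $M$. In that model, labels would teach the network the same features. Their paper ends by proposing the study of deeper networks on a hierarchical version of the model. We take up that problem.

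\begin{Msg}{Two Questions}
1. Can a \textbf{deep} network, with all layers trained together by contrastive learning, find \textbf{every level} of a hierarchy of sparse features in polynomial time?\\
2. Are these features within the reach of shallow networks, or of supervised training?
\end{Msg}

\subsection{Our Contributions}

We keep $x=Mz+\xi$ as the bottom level. The probability that $z_j\neq0$ is now an affine function of a second sparse code, whose firing rates are set by a third, and so on for $L$ levels.

\paragraph{Theoretical results.}
\begin{enumerate}
\item \textbf{The deep contrastive objective has no bad local minima} (Theorem~\ref{thm:main}). At every approximate second-order stationary point, layer $\ell$ recovers level $\ell$ neuron by neuron. The hidden dictionaries need not be orthogonal, sparse or random.
\item \textbf{Training takes polynomial time}, with an exponent independent of the depth (Theorem~\ref{thm:gd}). It uses one step size and full backpropagation. There is no layerwise schedule, stop-gradient or bias schedule.
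\item \textbf{Shallow networks and natural supervised learners fail} (Theorem~\ref{thm:lower}). Their correlation with the top level is doubly exponentially small in $L$. At logarithmic depth, contrastive pretraining thus has an exponential advantage over them.
\item \textbf{The masks are needed for the first claim} (Theorem~\ref{thm:noaug}). Without them, there is a second-order stationary point at which the network is independent of all the latent variables.
\end{enumerate}
The main difficulty is that the coordinates of a code are dependent. This dependence carries the next level, so it cannot be treated as a small error. We handle it with the following principle.

\begin{Msg}{Feature Unmixing}
Positive pairs reward a neuron for choosing among the sparse features that it mixes. Negative pairs may oppose this move for one neuron, but in a wide layer they cannot oppose it on average over the neurons. Hence no mixture is stable.
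\end{Msg}

\subsection{Related Work}

\paragraph{Self-supervised learning.} Much of the theory concerns global minimizers of the loss \cite{arora19,haochen}. Feature recovery has been studied for linear and shallow encoders \cite{wenli,ji,pokle,tian}. We take the masks and the decoupling of the input noise from \cite{wenli}; see also \cite{ji}. The closest hierarchical result is by Korchinski, Favero and Wyart \cite{korch}, who study latent prediction in the Random Hierarchy Model \cite{rhm}. Their theorem is for a clustering algorithm on a known tree, and their results for networks are empirical or assume that gradient descent extracts detectable correlations. The sample complexities that they compare are all polynomial in the input length. We know of no earlier proof that gradient training of a contrastive network recovers a hierarchy of unbounded depth.

\paragraph{Hierarchical learning.} Deep generative models can be learned by purpose-built algorithms \cite{abgm,mossel} and, with low-resolution images as intermediate targets, by GANs \cite{fsr}. In supervised learning, Allen-Zhu and Li \cite{bfc} treat deep quadratic networks, Ren et al.\ \cite{ren} train a convolutional network layerwise on the Random Hierarchy Model, and Daniely \cite{daniely} assumes labels for the intermediate concepts. Our data model is a discrete, many-level version of the variance-modulation model of Karklin and Lewicki \cite{kl}. Koehler and Mossel \cite{km} showed that a recoverable root can be invisible to low-degree polynomials. Our lower bounds combine this phenomenon with a variance argument as in \cite{sss}.

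\paragraph{Optimization theory.} Benign landscapes are known for independent component analysis, tensor decomposition and complete dictionary learning \cite{dl,ge,sqw}. We use convexity in the squared coordinates, as in \cite{brv}, and our negative term is the frame potential of \cite{bf}. The new ingredient is Lemma~\ref{lem:unmix}, which combines the two for many interacting neurons and dependent sources. To find stationary points we use the theorem of Jin et al.\ \cite{jin}.

\section{Problem Setup}

\paragraph{Notations.} We fix a large absolute integer $A$, and then an absolute integer $C$ much larger than $A$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_{\min}(B)=\min_{\|v\|=1}\|Bv\|$, and $\circ$ for the entrywise product. For a random variable, $\nr{X}=(\E|X|^{16})^{1/16}$. The degree of $\poly(n)$ is an absolute constant.

\subsection{Data Distribution}

We describe fully connected and locally connected hierarchies together. Take a complete $P$-ary tree with leaves at level $1$ and root at level $L$, and call its nodes \emph{modules}. The case $P=1$ has one module per level and is the fully connected case.

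\begin{definition}[hierarchical sparse coding model]
A module $\alpha$ at level $\ell$ has a code $z^\alpha\in\{-1,0,1\}^{d_\ell}$. Given the higher levels, all coordinates of level $\ell$ are independent and symmetric, with
\[
\Pr(z^\alpha_j\ne0\mid\text{higher levels})=p_\ell\big(1+(B^\alpha z^{\mathrm{parent}(\alpha)})_j\big),\qquad B^\alpha\in\R^{d_\ell\times d_{\ell+1}}.
\]
At the root this probability is $p_L$. Each leaf emits $x^\alpha=M^\alpha z^\alpha+\xi^\alpha\in\R^{d_0}$, with independent noise $\xi^\alpha\sim\mathcal N(0,\sigma^2I)$. The input $x\in\R^n$, $n=P^{L-1}d_0$, is the concatenation of the $x^\alpha$.
\end{definition}

Let $\beta_\ell$ be the largest $\ell_1$-norm of a row of a matrix $B^\alpha$ at level $\ell$. We make the following assumption throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] $d_\ell\ge C$, $p_\ell\in[1/d_\ell,1/8]$, $\beta_\ell\le1/2$ and $\sigma\in[1/d_1,1]$.
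\item[(b)] Each $M^\alpha$ has orthonormal columns, and rows of norm at most $d_1^{-C}$.
\item[(c)] For each module at level $\ell+1$, the matrix $B\in\R^{Pd_\ell\times d_{\ell+1}}$ that stacks the $B^\alpha$ of its children has $\sigma_{\min}(B)\ge p_\ell^{-3/2}d_{\ell+1}^{C}$.
\item[(d)] If $P>1$, then $\beta_\ell\le P^{-1/4}d_\ell^{-2}$.
\end{enumerate}
\end{assumption}

\paragraph{Why this model.} For $L=1$ it contains the model of \cite{wenli} whenever the input dimension there is a large enough polynomial. For $L>1$, a high-level feature decides which low-level features are likely to occur, but not their signs. Conditions (b) and (c) say that each feature leaves a redundant trace in the level below. Two examples show the range of depths. In both, all sizes are powers of two, $d_0=d_1^{2C+1}$, and $M^\alpha$ and $B$ consist of rescaled columns of Hadamard matrices, so that $\sigma_{\min}(B)=\beta_\ell\sqrt{Pd_\ell}/d_{\ell+1}$.
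\begin{itemize}
\item \textbf{Fully connected.} Take $P=1$, $p_\ell=1/8$, $\beta_\ell=d_\ell^{-1/4}$ and $d_\ell=d_{\ell+1}^{5C}$. Then $L$ can be as large as $\Theta(\log\log n)$.
\item \textbf{Locally connected.} Take $d_1=\dots=d_L=d$ constant, $P=d^{5C}$ and $\beta_\ell=P^{-1/4}d^{-2}$. Then $L=\Theta(\log n)$.
\end{itemize}

\subsection{Learner Network and Contrastive Learning Algorithm}

As in \cite{wenli}, the two views of $x$ are $x^\pm=(I\pm E)x$, where $E$ is a diagonal matrix of independent uniform signs. The activation $h$ is GELU, SiLU or softplus minus $\log2$. Each has the form $h(t)=t/2+\psi(t)$, where $\psi$ is even and strictly increasing on $[0,\infty)$, $\psi(0)=0$, and $c_h:=\psi''(0)>0$. Every derivative of $h$ of positive order is bounded.

The network has $m_\ell=d_\ell^A$ neurons for each module at level $\ell$. The input $u$ of a leaf is its block of the view. The input of any other module is the list of the outputs of its children. Neuron $r$ has a weight vector $w_r$ and outputs $h(a_r)$, where
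\begin{equation}\label{eq:bn}
a_r=\frac{\ip{w_r,u-\E u}}{\sqrt{\Var\ip{w_r,u}+\nu_\ell\|w_r\|^2}},\qquad \nu_1=0,\quad \nu_{\ell+1}=\frac{m_\ell\,d_{\ell+1}^C}{p_\ell d_\ell}.
\end{equation}
This is batch normalization over the distribution of views, with a ridge term $\nu_\ell$.

\begin{definition}[contrastive loss]
For a module $\alpha$ with $m$ neurons, put $\tau=m^3$ and $\eps=m^{-5/3}$. Its head is $f_r=\frac2\eps h(\eps a_r)$, and $\Sim(x,x')=\frac1m\sum_rf_r(x)f_r(x')$. With independent samples $x_1,\dots,x_m$, each with its own mask, its InfoNCE loss is
\[
\Ls^\alpha=\E\Big[-\Sim(x_1^+,x_1^-)+\tau\log\sum_{k=1}^me^{\Sim(x_1^+,x_k^-)/\tau}\Big].
\]
With $\lambda_1=1$ and $\lambda_{\ell+1}=\lambda_\ell(Pd_\ell)^{-C}$, the objective of the whole network is
\[
\Obj(W)=\sum_\alpha\lambda_{\mathrm{level}(\alpha)}\Ls^\alpha+\sum_{\text{all neurons}}(\|w_r\|-1)^2 .
\]
We call $W$ \emph{$\zeta$-stationary} if no $w_r$ is zero, $\|\nabla\Obj(W)\|\le\zeta$ and $\nabla^2\Obj(W)\succeq-\zeta I$.
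\end{definition}
Attaching losses to intermediate layers is a standard device \cite{dsn,lowe}. The hyperparameters depend on the sizes and the base rates, and not on the dictionaries.

\paragraph{Training algorithm.} We iterate $W\gets W-\eta(\widehat\nabla+\omega)$. Here $\omega$ is isotropic Gaussian noise, and $\widehat\nabla$ is the gradient of $\Obj$ after all expectations, including those in \eqref{eq:bn}, are replaced by averages over a fresh unlabeled batch.

\section{Main Results}

We first say what fails, and then state the guarantee. The comparison uses the following tasks.

\begin{definition}[downstream tasks]
A \emph{top-level label} is a function $y$ of the root code with $|y|\le1$ and $\E y=0$. An example is $y=z^{\mathrm{root}}_1$, for which $\E y^2=p_L$.
\end{definition}

\subsection{Learning Without Depth, Pretraining or Augmentations}

Call a network $F_\vartheta(x)$ with initialization $\vartheta_0$ \emph{$b$-regular} if it has at most $n^b$ parameters, $F_{\vartheta_0}\equiv0$, and the following holds on the polydisc $\|\vartheta-\vartheta_0\|_\infty\le n^{-b}$. For $\|x\|\le n$ the map $\vartheta\mapsto F_\vartheta(x)$ is holomorphic and bounded by $n^b$, and for real $\vartheta$ we have $\E F_\vartheta^2\le n^b$. The three activations above are holomorphic and Lipschitz on the strip $|\mathrm{Im}\,t|\le1$. So a polynomial-size feedforward network built from them is $O(1)$-regular if it has depth $O(\log n)$, a zero output layer, and hidden layers whose norms (each taken to be at least $1$, biases included) have product at most $\poly(n)$.

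\begin{theorem}[lower bounds]\label{thm:lower}
Let $L\ge2$, let $y$ be a top-level label, and put $\gamma=\beta_1^{2^{L-2}}$.
\begin{enumerate}
\item[(a)] The label is uncorrelated with every polynomial in $x$ of degree less than $2^{L-1}$. For every unit vector $w$ and every $\phi$ with $|\phi(t)|\le1+|t|$, we have $|\E[y\phi(\ip{w,x})]|\le8d_1\gamma^{1/3}$.
\end{enumerate}
Now multiply the rows of the level-one matrices $B^\alpha$ by independent uniform signs $\varsigma$. This preserves Assumption~\ref{ass}.
\begin{enumerate}
\item[(b)] For every fixed $\phi:\R^n\to[-1,1]$, we have $\E_\varsigma\big(\E[y\phi(x)]\big)^2\le\gamma^2$.
\item[(c)] Fix a $b$-regular network independently of $\varsigma$, and put $\bar\gamma=\sqrt\gamma+e^{-n}$. With probability at least $1-\sqrt\gamma$, gradient flow on $\E(F_\vartheta(x)-y)^2$ has loss at least $\E y^2-n^{O(b)}\bar\gamma$ at all times $t\le n^{-O(b)}/\bar\gamma$.
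\end{enumerate}
\end{theorem}

In the two examples, $\gamma=n^{-\Omega(2^L)}$ and $\gamma=\exp(-n^{\Omega(1)})$ respectively. By (a), a one-hidden-layer network with a Lipschitz activation needs width or weights at least $\gamma^{-\Omega(1)}/\poly(n)$ to predict $y$. By (b) and Chebyshev's inequality, $N$ correlational queries of tolerance $\delta$ can all be answered by zero, except with probability $N\gamma^2/\delta^2$.

\begin{theorem}[no augmentation]\label{thm:noaug}
If both views are replaced by $x$, then $\Obj$ has a $0$-stationary point at which the neurons are jointly independent of all the codes.
\end{theorem}

\subsection{Deep Contrastive Learning With Augmentation}

For a module at level $\ell$ with code $z$, define the normalized code
\[
b^\pm=\frac{z}{\sqrt{p_\ell}}\quad(\ell\ge2),\qquad\qquad b^\pm=\frac{z+\sqrt2\sigma g^\pm}{\sqrt{p_1+2\sigma^2}}\quad(\ell=1).
\]
Here $g^+$ and $g^-$ are standard Gaussian vectors, independent of each other and of all codes. They are the input noise inside the span of $M^\alpha$, and are constructed in Lemma~\ref{lem:leaf}.

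\begin{theorem}[every stationary point recovers the hierarchy]\label{thm:main}
Let $W$ be $n^{-4C}$-stationary. For every module, say at level $\ell$, there are a map $j:[m_\ell]\to[d_\ell]$ and signs $s_r$ such that:
\begin{enumerate}
\item[(i)] each neuron represents one feature: $\nr{a_r(x^\pm)-s_rb^\pm_{j(r)}}\le d_\ell^{-5}$;
\item[(ii)] each feature is represented by between $m_\ell/(2d_\ell)$ and $2m_\ell/d_\ell$ neurons.
\end{enumerate}
\end{theorem}

\begin{theorem}[polynomial-time training]\label{thm:gd}
There are a step size, a noise level and a batch size $\poly(n)$ with the following property. From any initialization with $\|w_r\|=1$ for all neurons, with probability at least $1-1/n$, one of the first $\poly(n)$ iterates is $n^{-4C}$-stationary, and so satisfies Theorem~\ref{thm:main}.
\end{theorem}

\begin{corollary}[downstream task performance]\label{cor}
Let $W$ be $n^{-4C}$-stationary, and let $\alpha$ be a module at level $\ell\ge2$. For every $y=\ip{w^\star,z^\alpha}$, some linear function of the pre-activations $a_r(x^+)$ of $\alpha$ has mean squared error at most $d_\ell^{-9}\E y^2$. Rounding $\sqrt{p_\ell}\,s_ra_r(x^+)$, for one neuron per feature, returns $z^\alpha$ exactly with probability at least $1-d_\ell^{-70}$.
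\end{corollary}

Thus the label $z_1^{\mathrm{root}}$, which is hard in all three senses of Theorem~\ref{thm:lower}, becomes a linear regression in $m_L$ variables after polynomial-time pretraining.

\section{Proof Intuition: The Feature Unmixing Principle}

\paragraph{Why do neurons find the span of the features?} Normalization gives every input direction variance one. Without masks, every direction is also perfectly correlated between the views. With masks, only the span of $M$ is correlated, and the positive pairs pull the first layer into it. In a higher layer, the ridge term favors the directions of large variance. Once the layer below is correct, these directions carry the next code.

\paragraph{Why do neurons not mix features?} Inside this span a neuron is a unit vector $v$. Up to small errors it sees the loss
\[
v^\top Qv-\kappa\,t^\top Kt,\qquad t=v\circ v,\qquad Q=\frac1m\sum_rv_rv_r^\top .
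\]
The first term comes from the negative pairs. The second comes from the positive pairs, and sparsity gives $K\succeq I$ however the firing rates depend on each other. Rescale one coordinate of $v$, return to the sphere, and add the second derivatives over the coordinates. At a critical point the sum is at most
\[
-8\kappa\sum_jt_j^2(1-t_j)^2-2v^\top Q_\off v,
\]
where $Q_\off$ is the off-diagonal part of $Q$. For one neuron the last term can have either sign. Its average over the neurons is $-2\|Q_\off\|_F^2\le0$. So there is a direction of negative curvature unless every neuron is pure. The diagonal of $Q$ then counts the neurons on each feature, and the negative pairs make these counts nearly equal.

\paragraph{Why does the next layer see the next level?} The even part of $h$ turns a pure neuron into a detector of the event $z_j\ne0$. The conditional mean of its output is affine in the parent code. So the next layer faces a linear sparse coding problem again. A learner that relies only on correlations with the label has to cross all the levels at once, and each level doubles the required degree.

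\section{Conclusion and Discussion}

We have shown that a deep contrastive network recovers a hierarchy of sparse features in polynomial time, including features that are exponentially hard for natural supervised learners.

The result has limits. Every layer has its own loss, and the weights $\lambda_\ell$ decrease quickly; we do not treat a loss on the last layer alone. The temperature is high, the heads are nearly linear, and the activation is smooth. The guarantees concern features computed on a masked view. The dictionaries are undercomplete, and the exponents are large. Theorem~\ref{thm:lower}(c) does not cover supervised networks that use batch statistics. Some restriction of this kind is unavoidable, because an unrestricted supervised learner could discard its labels and run our algorithm first. Treating a single loss at the top, and overcomplete hidden dictionaries, are the natural next steps.

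\newpage
\appendix
\begin{center}\LARGE\textsc{Appendix: Complete Proofs}\end{center}

\section{Proof Overview}

\subsection{Preliminaries and Notations}

In Appendices A to E, the constants in $O(\cdot)$ and $\Omega(\cdot)$, including those in exponents, do not depend on $A$ or $C$. For fixed $n$, all functions below are smooth with derivatives of polynomial growth in $x$, so we may differentiate under expectations.

Put $D_1=d_0$ and $D_{\ell+1}=Pd_\ell$. Assumption~\ref{ass} gives $d_1=\|M^\alpha\|_F^2\le d_0d_1^{-2C}$ and $d_{\ell+1}^{2C}\le\|B\|_F^2\le Pd_\ell$. In particular $d_\ell^2\le D_\ell$. Since $\prod_{\ell\le L}D_\ell=n\prod_{1\le\ell<L}d_\ell$, we obtain
\begin{equation}\label{eq:size}
\prod_{\ell\le L}D_\ell\le n^2,\qquad d_\ell\le n,\qquad\lambda_\ell\ge n^{-2C}.
\end{equation}

When a module is fixed we drop its indices. Its inputs on the two views form an exchangeable pair $(u^+,u^-)$. Let
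\[
\Sigma=\Cov(u^+),\quad T=(\Sigma+\nu I)^{-1/2},\quad\tilde u^\pm=T(u^\pm-\E u^+),\quad\theta_r=\frac{T^{-1}w_r}{\|T^{-1}w_r\|}.
\]
Then $a_r^\pm:=a_r(x^\pm)=\ip{\theta_r,\tilde u^\pm}$. Write $\hat z=z/\sqrt p$, so that $\E\hat z\hat z^\top=I$. We have $b^\pm=\sqrt\rho\,\hat z+\sqrt{1-\rho}\,g^\pm$, where $\rho=p/(p+2\sigma^2)\ge1/(3d)$ at a leaf and $\rho=1$ elsewhere.

A \emph{test curve} moves one $\theta_r$ along a circle on the unit sphere, parametrized by angle, and fixes all other weights. All its derivatives have norm at most $1$. We write $\partial$ for the derivative along a curve at the current weights.

\begin{definition}
A module has \emph{good input} if there is a matrix $U$ with $d$ orthonormal columns such that, for all unit vectors $\theta,\theta',\theta''$ and $v$:
\begin{enumerate}
\item[(G1)] $\nr{\ip{\theta,\tilde u^\pm}}\le d^2$;
\item[(G2)] $\nr{\ip{Uv,\tilde u^\pm}-\ip{v,b^\pm}}\le m^{-4}$;
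\item[(G3)] $\|\E\,\tilde u^+(\tilde u^-)^\top-\rho UU^\top\|\le m^{-4}$ and $|\E\ip{\theta,\tilde u^+}\ip{\theta',\tilde u^-}\ip{\theta'',\tilde u^-}|\le m^{-4}$.
\end{enumerate}
It is \emph{locally stationary} if its own loss satisfies $|\partial\Ls|\le m^{-5}$ and $\partial^2\Ls\ge-m^{-5}$ along all its test curves. It is \emph{solved} if it satisfies (i) and (ii) of Theorem~\ref{thm:main}.
\end{definition}

\subsection{The Three Stages}

Stage I shows that leaves have good input. Stage II shows that a locally stationary module with good input is solved. Stage III shows that a module with solved children has good input. The tolerances in these statements do not depend on the depth, so errors do not accumulate. The weights $\lambda_\ell$ turn stationarity of $\Obj$ into local stationarity, which closes the induction.

\section{Some Technical Lemmas}

\subsection{Feature Unmixing}

\begin{lemma}\label{lem:unmix}
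Let $K\succeq I$ be a symmetric $d\times d$ matrix with $|K_{jk}|\le2d$, and let $\kappa>0$ and $0<\zeta\le1$. Let $v_1,\dots,v_m\in\R^d$ be unit vectors and $Q=\frac1m\sum_rv_rv_r^\top$. With $Q$ held fixed, put
\[
\varphi(v)=v^\top Qv-\kappa(v\circ v)^\top K(v\circ v).
\]
Suppose that $|\partial\varphi|\le\zeta$ and $\partial^2\varphi\ge-\zeta$ at every $v_r$, along every unit-speed great circle. Then each $v_r$ is within $\chi:=\sqrt{2d}\,\zeta^{1/8}\kappa^{-1/4}$ of a signed basis vector $\pm\e_{j(r)}$. Moreover, for every $k$ the fraction of $r$ with $j(r)=k$ is $1/d\pm O(\chi+\kappa d+\zeta)$.
\end{lemma}

\begin{proof}
Fix $v=v_r$ and let $t=v\circ v$. Put $H=Q-2\kappa\,\diag(Kt)-\mu I$, with $\mu$ chosen so that $v^\top Hv=0$. The gradient of $\varphi$ on the sphere is $2Hv$, so $\|2Hv\|\le\zeta$. The second-order condition says that for all $q\perp v$,
\begin{equation}\label{eq:hess}
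2q^\top Hq-8\kappa(v\circ q)^\top K(v\circ q)\ge-\zeta\|q\|^2 .
\end{equation}
Take $q_j=v_j(\e_j-v_jv)$, where $v_j$ is the $j$-th coordinate of $v$. Then $q_j\perp v$ and $\sum_j\|q_j\|^2=\sum_jt_j(1-t_j)\le1$. The $j$-th entry of $v\circ q_j$ is $t_j(1-t_j)$, so
\[
\sum_j(v\circ q_j)^\top K(v\circ q_j)\ge\mathcal I(v):=\sum_jt_j^2(1-t_j)^2 .
\]
The off-diagonal part of $H$ is $Q_\off$, and $v^\top Hv=0$. Hence $\sum_jt_jH_{jj}=-v^\top Q_\off v$, and
\[
\sum_jq_j^\top Hq_j=\sum_jt_jH_{jj}-2\sum_jv_j^3(Hv)_j\le-v^\top Q_\off v+\zeta .
\]
Summing \eqref{eq:hess} over $j$ therefore gives, for every $r$,
\begin{equation}\label{eq:key}
4\kappa\,\mathcal I(v_r)+v_r^\top Q_\off v_r\le2\zeta .
\end{equation}
The average of $v_r^\top Q_\off v_r$ over $r$ is $\mathrm{tr}(Q_\off Q)=\|Q_\off\|_F^2$. So $\|Q_\off\|\le\sqrt{2\zeta}$. Putting this back into \eqref{eq:key} gives $\mathcal I(v_r)\le\sqrt\zeta/\kappa$ for every $r$. The largest $t_j$ is at least $1/d$, so it satisfies $1-t_j\le d\zeta^{1/4}\kappa^{-1/2}$. The first claim follows from $2(1-|v_j|)\le2(1-t_j)$.

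Let $\varrho_k$ be the fraction of $r$ with $j(r)=k$. Then $Q_{kk}=\varrho_k\pm O(\chi)$. Choose $j$ with $\varrho_j$ largest, and $v=v_r$ with $j(r)=j$. For $k\ne j$, use $q=\e_k-v_kv$ in \eqref{eq:hess}:
\[
-\zeta/2\le q^\top Hq=q^\top Qq-\|q\|^2v^\top Qv+O(\kappa d)=\varrho_k-\varrho_j+O(\chi+\kappa d).
\]
So all the $\varrho_k$ agree up to $O(\chi+\kappa d+\zeta)$, and they sum to $1$.
\end{proof}

\subsection{Moments of the Codes}

\begin{lemma}\label{lem:kurt}
For every module, $\E\ip{v,\hat z}^4=(v\circ v)^\top K(v\circ v)$ with $K$ as in Lemma~\ref{lem:unmix}.
\end{lemma}
\begin{proof}
Let $\pi_j$ be the firing rate of $z_j$ given the parent. Then $\E\pi_j=p$ and $\pi_j\le3p/2\le3/16$. Conditional independence and symmetry give the formula with
\[
K=p^{-2}\big(3\,\E\pi\pi^\top+\diag\,\E(\pi-3\pi\circ\pi)\big)\succeq\tfrac7{16p}I\succeq I .
\]
The diagonal entries are $1/p\le d$, and the others lie in $[0,27/4]$.
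\end{proof}

\begin{lemma}[change of rates]\label{lem:rates}
Let $z$ have independent symmetric coordinates in $\{-1,0,1\}$ with rates $p(1+\delta_j)$, where $p\le1/2$ and $|\delta_j|\le1$. Let $\E_0$ refer to $\delta=0$. The density of $z$ with respect to that law is at least $\prod_j(1-|\delta_j|)$. For every $\phi$ there are numbers $\hat\phi_S$, not depending on $\delta$, with
\[
\E\phi(z)=\sum_S\hat\phi_S\prod_{j\in S}\delta_j,\qquad\sum_S\hat\phi_S^2\le\E_0\phi^2 .
\]
\end{lemma}
\begin{proof}
The density is $\prod_j(1+\delta_jX_j)$, where $X_j=(|z_j|-p)/(1-p)\in[-1,1]$. Put $\hat\phi_S=\E_0[\phi\prod_{j\in S}X_j]$. Under $\E_0$ these products are orthogonal and have norm at most $1$. Apply Bessel's inequality.
\end{proof}

\subsection{Smoothness Across Layers}

\begin{lemma}\label{lem:smooth}
Let the weights move along a curve on which every weight vector above level $\ell$ has norm in $[1/4,4]$, with first three derivatives of norm at most $1$. Suppose that $\nr{\partial^ia}\le R$ for all level-$\ell$ pre-activations and $0\le i\le3$, where $R\ge2$. Then at every level $k>\ell$, the quantities $\nr a$, $\|\partial^ia\|_{L^{16/i}}$, $\Ls$ and $|\partial^i\Ls|$, for $i=1,2,3$, are at most $(R\prod_{j=\ell+1}^kD_j)^{O(A)}$. The same holds for $\ell=0$, with the coordinates of the view in place of the pre-activations.
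\end{lemma}

\begin{proof}
For level $j$ let $X_1(j),\dots,X_7(j)$ be the maxima over its neurons of
\[
\nr a,\quad\|\partial a\|_{L^2},\quad\|\partial a\|_{L^{16}},\quad\|\partial^2a\|_{L^2},\quad\|\partial^2a\|_{L^8},\quad\|\partial^3a\|_{L^2},\quad\|\partial^3a\|_{L^{16/3}}.
\]
A neuron at level $j$ has at most $D_j^A$ inputs. Write \eqref{eq:bn} as $a=Y/Z$, where $Z\ge\|Y\|_{L^2}$. We have $Z\ge1/4$ for $j\ge2$, because $\nu_j\ge1$, and $Z\ge\sigma/4\ge1/(4d_1)$ for $j=1$. The $i$-th derivative is
\[
\partial^ia=\frac{\partial^iY}{Z}-\frac{Y\,\E[Y\partial^iY]}{Z^3}+\text{terms with lower derivatives of }Y .
\]
The second term has $L^2$-norm at most $\|\partial^iY\|_{L^2}/Z$, and $L^{16}$-norm at most $\nr Y\|\partial^iY\|_{L^2}/Z^2$. In turn, $\partial^iY$ is linear in the $i$-th derivatives at level $j-1$, with bounded coefficients, plus products of lower derivatives of total order at most $i$. H\"older's inequality gives
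\[
X_s(j)\le D_j^{O(A)}\Big(X_s(j-1)+\big(1+\textstyle\sum_{s'<s}X_{s'}(j-1)\big)^{O(1)}\Big),\qquad s=1,\dots,7 .
\]
Each recursion is linear in its own unknown. Solving them in order multiplies the exponent by a constant seven times, whatever the number of levels. This bounds the $X_s$.

The head vanishes at $0$ and has bounded derivatives of orders $1$ to $3$. The integrand of $\Ls$, as a function of the similarities, also has bounded derivatives of these orders, and equals $\tau\log m$ at $0$. So the bounds on $\Ls$ follow from H\"older's inequality.
\end{proof}

\section{Stage I: Masks Decouple the Input Noise}

\begin{lemma}\label{lem:leaf}
Every leaf has good input, with $U=M$.
\end{lemma}
\begin{proof}
The block $x$ of the leaf has covariance $pMM^\top+\sigma^2I$, and $\E[EXE]=\diag X$ for any fixed $X$. Put $\Sigma_0=pMM^\top+2\sigma^2I$ and $G=p\,\diag(MM^\top)$, so that $\|G\|\le d^{-2C}$. Then
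\[
\Sigma=\Sigma_0+G,\qquad\E\,u^+(u^-)^\top=pMM^\top-G .
\]
Since $\Sigma_0\succeq2d^{-2}I$, we have $\|T\|\le d$ and $\|T-\Sigma_0^{-1/2}\|\le d^{O(1)-2C}$. Also $\Sigma_0^{-1/2}M=(p+2\sigma^2)^{-1/2}M$. This gives the first part of (G3). The third moments vanish, because $x$ and $-x$ have the same law. For unit $\theta$ we have $\nr{\ip{\theta,u^\pm}}=O(\sqrt d)$, which gives (G1).

For (G2), let $X=M^\top EM=\sum_iE_{ii}M_iM_i^\top$, where $M_i$ is the $i$-th row of $M$. By Khintchine's inequality, $\|X\|_F$ has $L^{16}$-norm $O((\sum_i\|M_i\|^4)^{1/2})=O(d^{1/2-C})$. Given $E$, the vectors $M^\top(I\pm E)\xi$ use disjoint coordinates of $\xi$. So they are independent Gaussians, with covariances $2\sigma^2(I\pm X)$. Hence
\[
M^\top u^\pm=(I\pm X)z+\sqrt2\sigma(I\pm X)^{1/2}g^\pm ,
\]
where $g^\pm$ are standard Gaussian vectors, independent of each other, of $E$, of all codes and of the other leaves. (If $I\pm X$ is singular, enlarge the probability space.) Since $\|(I\pm X)^{1/2}-I\|\le\|X\|$, the error in (G2) is at most $d^{O(1)-C}\le m^{-4}$.
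\end{proof}

\section{Stage II: Each Neuron Selects One Feature}

Fix a module with good input, and a test curve for neuron $r$. Write $\theta$, $a$ and $f$ for the moving quantities, and $a_{r'}$ for the current value of neuron $r'$, including $r'=r$. Let $O_\partial(\delta)$ denote a function on the curve whose first two derivatives are at most $d^{O(1)}\delta$ in absolute value. In particular, constants are $O_\partial(0)$. The derivatives of $a$ are again linear forms in $\tilde u$, so (G1) bounds all the moments that appear below.

\subsection{Expansion of the Loss}

\begin{lemma}\label{lem:expand}
We have
\[
m\Ls=-\Big(1-\frac1m\Big)\Big(\E a^+a^-+c_h^2\eps^2\Cov\big((a^+)^2,(a^-)^2\big)\Big)+\frac1{\tau m}\sum_{r'}\big(\E a^+a_{r'}^+\big)^2+O_\partial(m^{-4}).
\]
\end{lemma}
\begin{proof}
Let $S_k=\Sim(x_1^+,x_k^-)$, and let a bar denote the average over $k\in[m]$. Then
\[
\tau\log\sum_ke^{S_k/\tau}=\tau\log m+\bar S+\frac1{2\tau}\big(\overline{S^2}-\bar S^2\big)+\tau\mathcal R(S/\tau).
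\]
Here $\mathcal R$ and its first two derivatives vanish at $0$. Its third derivative is a third cumulant under a softmax distribution, so it is $O(1)$ with respect to $\|\cdot\|_\infty$.

\emph{The remainder.} The $L^3$-norm of $\|S\|_\infty$ is at most $d^{O(1)}m^{1/3}$. Only one neuron moves, so those of $\|\partial S\|_\infty$ and $\|\partial^2S\|_\infty$ are at most $d^{O(1)}m^{-2/3}$. The first two derivatives of $\tau\mathcal R(S/\tau)$ are at most
\[
O(\tau^{-2})\big(\|S\|_\infty^2\|\partial S\|_\infty+\|S\|_\infty^2\|\partial^2S\|_\infty+\|S\|_\infty\|\partial S\|_\infty^2\big).
\]
The remainder therefore contributes $O_\partial(m/\tau^2)=O_\partial(m^{-5})$ to $m\Ls$.

\emph{The first-order term.} Up to a constant, $m\,\E(\bar S-S_1)=-(1-\frac1m)\Cov(f^+,f^-)$. Since $\psi$ is even, $f=a+c_h\eps a^2+\eps^3r_\eps(a)$, where $r_\eps$ and its first two derivatives are $O(1+a^4)$. Expand the covariance. The terms of order $\eps$ are third moments, which are $O_\partial(m^{-4})$ by (G3). The terms containing $r_\eps$ are $O_\partial(\eps^3)=O_\partial(m^{-5})$. The other two terms appear in the statement.

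\emph{The second-order term.} The expectation $\E(\overline{S^2}-\bar S^2)$ equals $\E S_2^2-\E S_2S_3$ plus a combination of $\E S_1^2$, $\E S_2^2$, $\E S_1S_2$ and $\E S_2S_3$ with coefficients $O(1/m)$. Each of these moments is $O_\partial(1/m)$. So the combination contributes $O_\partial(1/(\tau m))=O_\partial(m^{-4})$ to $m\Ls$. Replacing every head by its pre-activation costs $O_\partial(\eps/\tau)$, which is smaller. After this replacement $\E S_2S_3=0$, because pre-activations are centered. Up to a constant, what remains is
\[
\frac m{2\tau}\E S_2^2=\frac1{\tau m}\sum_{r'\ne r}(\E a^+a_{r'}^+)^2+\frac1{2\tau m}\big(\E(a^+)^2\big)^2 .
\]
The last term and the missing term $r'=r$ are both $O_\partial(m^{-4})$.
\end{proof}

\subsection{Stationary Points of One Module}

\begin{lemma}\label{lem:module}
A locally stationary module with good input is solved.
\end{lemma}
\begin{proof}
Write $\theta_r=\cos\phi_r\,Uv_r+\sin\phi_r\,\theta_r^\perp$, where $\phi_r\in[0,\pi/2]$, the vectors $v_r$ and $\theta_r^\perp$ have norm $1$, and $U^\top\theta_r^\perp=0$.

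First vary the angle $\phi_r$. Since $\eps^2\le1/\tau=m^{-3}$, Lemma~\ref{lem:expand} and (G3) give
\[
m\Ls=-(1-1/m)\rho\cos^2\phi_r+O_\partial(m^{-3}).
\]
Local stationarity and $\rho\ge1/(3d)$ yield $|\sin2\phi_r|\le d^{O(1)}m^{-3}$ and $\cos2\phi_r\ge-d^{O(1)}m^{-3}$. Hence $\phi_r\le d^{O(1)}m^{-3}$ for every $r$.

Next fix $\phi_r$ and $\theta_r^\perp$, and move $v=v_r$ along a great circle. This is also a test curve, and along it $\E a^+a^-=O_\partial(m^{-4})$ by (G3). By (G1), (G2) and the bound on the angles, we may replace $a^\pm$ by $\ip{v,b^\pm}$ and $a_{r'}^+$ by $\ip{v_{r'},b^+}$ in the other terms of Lemma~\ref{lem:expand}, at a cost of $O_\partial(m^{-6})$. We have $\E b^+(b^+)^\top=I$. Given $z$, the vectors $b^+$ and $b^-$ are independent, and $\E[\ip{v,b^\pm}^2\mid z]=\rho\ip{v,\hat z}^2+1-\rho$. So
\[
\Cov\big(\ip{v,b^+}^2,\ip{v,b^-}^2\big)=\rho^2\big(\E\ip{v,\hat z}^4-1\big).
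\]
Multiplying by $\tau$ and using Lemma~\ref{lem:kurt}, we obtain
\[
\tau m\Ls=v^\top Qv-\kappa(v\circ v)^\top K(v\circ v)+O_\partial(1/m),\qquad\kappa=(1-1/m)c_h^2\rho^2m^{-1/3}.
\]
Since $\tau m\cdot m^{-5}=1/m$, Lemma~\ref{lem:unmix} applies with $\zeta=d^{O(1)}/m$. It gives $\chi\le d^{O(1)}m^{-1/24}$, and $\kappa d+\zeta$ obeys the same bound. By (G1) and (G2), $\nr{a_r^\pm-s_rb^\pm_{j(r)}}\le d^{O(1)}m^{-1/24}$. As $m=d^A$ and $A$ is large, (i) and (ii) follow.
\end{proof}

\section{Stage III: From One Level to the Next}

\begin{lemma}\label{lem:next}
A module whose children are solved has good input.
\end{lemma}
\begin{proof}
Let $d,p,m,\rho,\beta$ refer to the children. Let $d',p',m',z'$ and $u,\Sigma,T,\nu$ refer to the module. Put $N=\sqrt{m/(pd)}\ge\sqrt{m/d}$, so that $\nu=N^2d'^{\,C}$. Call a random vector $Y$ \emph{small} if $\nr{\ip{\theta,Y}}=O(N)$ for all unit $\theta$. We use the Marcinkiewicz--Zygmund inequality in the following form: if the $X_i$ are independent and centered given $z'$, then $\nr{\sum_iX_i}^2=O(\sum_i\nr{X_i}^2)$.

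\emph{Step 1: the ideal input.} Fix a view. Let $u^\circ$ have the entries $h(s_rb_{j(r)})$, where $r$ ranges over the neurons of all children. Let $J\in\{0,1\}^{Pm\times Pd}$ assign neurons to features. By (ii), $J^\top J$ is diagonal with entries in $[m/(2d),2m/d]$. The linear part of $h$ has conditional mean zero. So, for a standard Gaussian $g$,
\[
\E[u^\circ\mid z']=\text{const}+\Delta\,pJBz',\qquad\Delta=\E\psi\big(\sqrt{\rho/p}+\sqrt{1-\rho}\,g\big)-\E\psi\big(\sqrt{1-\rho}\,g\big).
\]
We have $\sqrt{\rho/p}\ge1/2$. The function $\E\psi(\mu+sg)$ is strictly increasing in $\mu\ge0$ and continuous in $s\in[0,1]$. Hence $\Delta=\Omega(1)$ by compactness.

Group the terms of $\ip{\theta,u^\circ-\E[u^\circ\mid z']}$ by feature. The groups are independent and centered given $z'$. Each entry of $u^\circ$ has $L^{16}$-norm $O(p^{-1/2})$, and each group has at most $2m/d$ entries. So a group has $L^{16}$-norm $O(N)$ times the norm of its part of $\theta$. Thus $u^\circ-\E[u^\circ\mid z']$ is small.

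\emph{Step 2: the error.} Let $e=u-u^\circ$. By (i), its entries have $L^{16}$-norm $O(d^{-5})$. We claim that
\begin{equation}\label{eq:err}
e=\text{const}+\Lambda Bz'+\text{small},\qquad\|\Lambda\|=O(\sqrt m\,d^{-5}).
\end{equation}
If $P=1$, then $\nr{\ip{\theta,e}}=O(\sqrt m\,d^{-5})$, and we take $\Lambda=0$.

Suppose $P>1$. The blocks of $e$ that belong to different children are independent given $z'$, so $e-\E[e\mid z']$ is small. Consider an entry $e_r$ in a child $c$. Given $z^c$, it is independent of $z'$. Apply Lemma~\ref{lem:rates} to $\phi(z^c)=\E[e_r\mid z^c]$, with $\delta=B^cz'$. The density there is at least $1-d\beta\ge1/2$, so $\E_0\phi^2=O(d^{-10})$. Hence $\E[e_r\mid z']$ is a constant, plus a linear form in $B^cz'$ of norm $O(d^{-5})$, plus a remainder of size at most
\[
O(d^{-5})\Big(\sum_{k\ge2}(d\beta^2)^k\Big)^{1/2}\le\beta^2 .
\]
The linear forms make up a block-diagonal matrix $\Lambda$ with the stated norm. The vector of remainders has norm at most $\sqrt{Pm}\,\beta^2\le N$, by Assumption~\ref{ass}(d). This proves \eqref{eq:err}. The function $\phi$ is the same for both views, and so is $\Lambda$.

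\emph{Step 3: whitening.} We have shown that $u^\pm-\E u^+=\Gamma\hat z'+Y^\pm$, where $Y^\pm$ is small and $\Gamma=\sqrt{p'}(\Delta pJ+\Lambda)B$. Now $\sigma_{\min}(\Delta pJ)=\Omega(p\sqrt{m/d})\ge2\|\Lambda\|$. Assumption~\ref{ass}(c) then gives $\sigma_{\min}(\Gamma)=\Omega(Nd'^{\,C-1/2})$.

Put $\iota=d'^{\,1-C/2}$ and $V=T\Gamma$. Since $\|T\|\le\nu^{-1/2}$, we have $\nr{\ip{\theta,\tilde u^\pm-V\hat z'}}\le\iota$ for all unit $\theta$. As $\Cov(\tilde u^+)=T\Sigma T\preceq I$, it follows that $\|T\Sigma T-VV^\top\|=O(\iota)$. For unit $\theta$ in the column span of $\Gamma$, the standard deviation of $\ip{\theta,u^+}$ is at least $\sigma_{\min}(\Gamma)-O(N)\ge\sqrt\nu/\iota$. So $\Sigma$ has $d'$ eigenvalues that are at least $\nu/\iota^2$, and $T\Sigma T$ has $d'$ eigenvalues in $[1-\iota^2,1]$. By Weyl's inequality, all $d'$ singular values of $V$ are $1\pm O(\iota)$. Let $U$ be the polar factor of $V$. Then
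\[
\nr{\ip{\theta,\tilde u^\pm-U\hat z'}}=O(\iota)\qquad\text{for all unit }\theta .
\]
The vector $\hat z'$ is symmetric, has covariance $I$ and has norm at most $d'$. So (G1) holds, and the errors in (G2) and (G3) are at most $d'^{\,O(1)}\iota\le m'^{\,-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\zeta=n^{-4C}$. The losses are invariant under rescaling $w_r$, so the radial derivative of $\Obj$ is $2(\|w_r\|-1)$. Hence $\|w_r\|=1\pm\zeta$ for every neuron.

We induct on $\ell$. By Lemma~\ref{lem:leaf} or Lemma~\ref{lem:next}, all modules at level $\ell$ have good input. By Lemma~\ref{lem:module}, it suffices to show that each of them, say $\alpha$, is locally stationary.

Lift a test curve to the weights by $w=\|w_r\|\,T\theta/\|T\theta\|$. The norm penalty is constant on this curve. The condition number of $T$ is at most $D_\ell^{O(A)}$. At a leaf this follows from $2d_1^{-2}I\preceq\Sigma\preceq3I$. Elsewhere it follows from $\nu\ge1$ and $\Var\,h(a)=O(\E a^2)=O(1)$. So $\|\partial w\|$ and $\|\partial^2w\|$ are at most $D_\ell^{O(A)}$, and \eqref{eq:size} gives
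\[
|\partial\Obj|/\lambda_\ell\le n^{-C}\le m_\ell^{-6},\qquad\partial^2\Obj/\lambda_\ell\ge-m_\ell^{-6}.
\]
Besides $\Ls^\alpha$, the curve changes only the losses of the ancestors of $\alpha$, one at each level $k>\ell$. By (G1), Lemma~\ref{lem:smooth} applies with $R=d_\ell^2\le D_{\ell+1}^2$. The ancestors therefore contribute at most
\[
\sum_{k>\ell}\Big(\prod_{j=\ell+1}^kD_j\Big)^{O(A)-C}\le2d_\ell^{-C/2}\le m_\ell^{-6}
\]
in absolute value to each of $\partial\Obj/\lambda_\ell$ and $\partial^2\Obj/\lambda_\ell$. So $\alpha$ is locally stationary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose one neuron $r(j)$ for each feature $j$. The predictor $\sqrt p\sum_jw_j^\star s_{r(j)}a_{r(j)}$ has $L^2$-error at most $\sqrt p\,\|w^\star\|_1d^{-5}$, while $\E y^2=p\|w^\star\|^2$. By Markov's inequality, rounding fails with probability at most $d(2d^{-5})^{16}\le d^{-70}$.
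\end{proof}

\section{Convergence of Noisy Gradient Descent}

\begin{fact}[Jin et al.\ \cite{jin}, main theorem for perturbed gradient descent]\label{fact:pgd}
Let $F:\R^k\to\R$ have $\Lambda$-Lipschitz gradient and Hessian, and let $\epsilon,\delta>0$. Iterate $W\gets W-\eta(\nabla F(W)+\omega)$ with $\omega\sim\mathcal N(0,\frac{r^2}kI)$, for suitable $\eta=\widetilde\Theta(1/\Lambda)$ and $r=\widetilde\Theta(\epsilon)$. With probability at least $1-\delta$, one of the first $\widetilde O(\Lambda(F(W_0)-\inf F)/\epsilon^2)$ iterates has $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt{\Lambda\epsilon}\,I$. The tildes hide factors polylogarithmic in $k$, $\Lambda$, $1/\epsilon$, $1/\delta$ and $F(W_0)-\inf F$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
\emph{Exact gradients.} Multiply $\Obj$ by a smooth cutoff of each norm $\|w_r\|$, equal to $1$ on $[1/2,2]$ and to $0$ outside $[1/4,4]$. Call the result $F\ge0$. Apply Lemma~\ref{lem:smooth} with $\ell=0$ along straight lines. By \eqref{eq:size}, $F$ and its first three derivatives are bounded by some $G=\poly(n)$, and we may take $G\ge n$. Use Fact~\ref{fact:pgd} with $\Lambda=G^3$, $\epsilon=n^{-8C}/\Lambda$ and $\delta=1/(3n)$.

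We check that the cutoff is never active. We have $\eta G^2\le1/4$, and $\|\omega\|\le1/4$ at all steps except with probability $1/(3n)$. The gradient of the losses with respect to $w_r$ is orthogonal to $w_r$. So if all norms lie in $[3/4,5/4]$, then after one step
\[
\big|\|w_r^{\mathrm{new}}\|-1\big|\le(1-2\eta)\big|\|w_r\|-1\big|+\eta^2G^2+\eta\|\omega\|\le1/4 .
\]
Thus the iterates are those of $\Obj$, and one of them is $n^{-4C}$-stationary.

\emph{Batch gradients.} Fix weights with norms in $[3/4,5/4]$, a coordinate direction $\partial$, and a batch of $N$ independent $m$-tuples, where $m=\max_\ell m_\ell$. Let $a$ be a pre-activation computed with the population statistics, and $\hat a$ the one computed with the batch statistics. The value of $\partial\Obj$ is determined by $\poly(n)$ expectations: those in \eqref{eq:bn}, their derivatives, and the $\partial\Ls^\alpha$. By Lemma~\ref{lem:smooth} and Chebyshev's inequality, the following holds with probability $1-\delta'$. The batch averages of their integrands, computed from $a$, have error at most $\poly(n/\delta')N^{-1/2}$, and the batch fourth moments of all $a$ and $\partial a$ are at most $\poly(n/\delta')$.

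Measure errors in the $L^2$-norm of the batch. Centering and normalization are Lipschitz in this norm, since the denominators are bounded below. So the errors $\hat a-a$ obey a linear recursion over the levels with coefficients $D_j^{O(A)}$, as in Lemma~\ref{lem:smooth}. By \eqref{eq:size} they are at most $\poly(n/\delta')N^{-1/2}$. The errors $\partial\hat a-\partial a$ obey a linear recursion with the same coefficients. Its forcing terms are polynomial multiples of the errors already bounded, and of
\[
\|(h'(\hat a)-h'(a))\,\partial a\|_{L^2}\le O(1)\,\|\hat a-a\|_{L^2}^{1/2}\|\partial a\|_{L^4}.
\]
The softmax weights in $\partial\Ls^\alpha$ are bounded and Lipschitz in the similarities, and are handled like $h'$. A union bound over the coordinates gives $\|\widehat\nabla-\nabla\Obj\|\le\poly(n/\delta')N^{-1/4}$ with probability $1-\delta'$.

Two Gaussians with covariance $\frac{r^2}kI$ and means at distance $s$ have total variation distance at most $s\sqrt k/r$. So for $\delta'=1/\poly(n)$ and $N=\poly(n)$, the batch iteration and the exact iteration can be coupled to agree at all steps, except with probability $1/(3n)$.
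\end{proof}

\section{Results for Learning Without Depth, Pretraining or Augmentations}

Write $z^{(\ell)}$ for the concatenation of the codes at level $\ell$. Put $k_0=2^{L-2}$, $\beta=\beta_1$ and $p=p_1$. The rates of level one are $p(1+\delta_j)$, where $\delta_j$ is linear in $z^{(2)}$ and $|\delta_j|\le\beta$.

\begin{lemma}\label{lem:degree}
A top-level label is uncorrelated with every polynomial in $z^{(\ell)}$ of degree less than $2^{L-\ell}$.
\end{lemma}
\begin{proof}
Condition a monomial of degree $k$ on the higher levels. If some exponent is odd, its expectation is zero. Otherwise it is a product of at most $k/2$ rates, which is a polynomial of degree at most $k/2$ in $z^{(\ell+1)}$. After $L-\ell$ such steps only a constant remains, and $\E y=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Averaging a polynomial in $x$ over the noise gives a polynomial in $z^{(1)}$ of no larger degree. So the first claim follows from Lemma~\ref{lem:degree}.

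For the second, write $\ip{w,x}=\ip{v,z^{(1)}}+\sigma g$, and fix $\omega\in\R$. With $c_j=1-\cos(\omega v_j)\in[0,2]$,
\[
\E[e^{i\omega\ip{w,x}}\mid z^{(2)}]=e^{-\sigma^2\omega^2/2}\,\Phi(1),\qquad\Phi(s)=\prod_j(1-pc_j-s\,pc_j\delta_j).
\]
For complex $|s|\le1/\beta$, each factor has modulus at most $(1-pc_j)+pc_j=1$. By Cauchy's estimate, the coefficient of $s^k$ in $\Phi$ has modulus at most $\beta^k$. It is a polynomial of degree at most $k$ in $z^{(2)}$, so it is uncorrelated with $y$ when $k<k_0$. Therefore $|\E[ye^{i\omega\ip{w,x}}]|\le2\gamma e^{-\sigma^2\omega^2/2}$.

By Fourier inversion, the signed measure $\E[y;\ip{w,x}\in dt]$ has density at most $\gamma/\sigma$ in absolute value. Also $\E\ip{w,x}^2\le p+\sigma^2\le2$. Splitting at $|t|=R\ge1$ gives $|\E[y\phi(\ip{w,x})]|\le4R^2\gamma/\sigma+4/R$. Take $R=\gamma^{-1/3}$.

(b) The signs replace $\delta_j$ by $\varsigma_j\delta_j$ and do not change the higher levels. Apply Lemma~\ref{lem:rates} to $\E[\phi(x)\mid z^{(1)}]$:
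\[
\E[y\phi(x)]=\sum_S\hat\phi_S\;\E\Big[y\prod_{j\in S}\delta_j\Big]\prod_{j\in S}\varsigma_j .
\]
The middle factor vanishes for $|S|<k_0$ by Lemma~\ref{lem:degree}, and is at most $\gamma$ in absolute value otherwise. The products of signs are orthonormal, and $\sum_S\hat\phi_S^2\le1$.

(c) Let $N\le n^b$ be the number of parameters. For $\|x\|\le n$, expand $F_\vartheta(x)=\sum_\mu F_\mu(x)(\vartheta-\vartheta_0)^\mu$ over multi-indices $\mu$. Cauchy's estimate gives $|F_\mu|\le n^{b+b|\mu|}$. Let $\mathcal B$ be the real box $\|\vartheta-\vartheta_0\|_\infty\le n^{-b}/(2N)$. Applying (b) to each coefficient,
\[
\E_\varsigma\sup_{\vartheta\in\mathcal B}\big|\E[yF_\vartheta(x)\mathbf 1_{\|x\|\le n}]\big|\le n^b\gamma\sum_\mu(2N)^{-|\mu|}\le2n^b\gamma .
\]
Gaussian concentration gives $\Pr(\|x\|>n)\le e^{-2n}$, so this event contributes at most $n^be^{-n}$ to the correlation. By Markov's inequality, with probability at least $1-\sqrt\gamma$ we have $|\E[yF_\vartheta]|\le2n^b\bar\gamma$ on all of $\mathcal B$. The loss on $\mathcal B$ is then at least $\E y^2-4n^b\bar\gamma$, and it starts at $\E y^2$. While the flow stays in $\mathcal B$,
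\[
\|\vartheta_t-\vartheta_0\|^2\le t\int_0^t\|\dot\vartheta_s\|^2ds=t\,\big(\mathrm{loss}(\vartheta_0)-\mathrm{loss}(\vartheta_t)\big)\le4n^b\bar\gamma\,t .
\]
So it cannot leave $\mathcal B$ before time $n^{-O(b)}/\bar\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noaug}]
Let $\Obj^\circ$ be the objective obtained by replacing $z^{(1)}$ with a centered Gaussian vector of the same covariance $pI$. The whitened inputs of the leaves are then independent standard Gaussians. So the losses in $\Obj^\circ$ depend on a leaf only through the Gram matrix of its vectors $\theta_r$. By scale invariance and compactness, $\Obj^\circ$ has a minimizer $W^\star$ with unit weight vectors. Since $d_0-d_1\ge m_1$, we may rotate the $\theta_r$ of each leaf into the kernel of $(M^\alpha)^\top$. Whitening preserves this kernel. So at $W^\star$ the network depends only on the noise.

For $W$ near $W^\star$, the first-layer pre-activations are a linear function of the noise plus $Vz^{(1)}$, where $\|V\|=O(\|W-W^\star\|)$. Here the constants may depend on $n$. The vector $z^{(1)}$ and its Gaussian replacement have the same first two moments. By Taylor's theorem, the replacement changes the expectation of a smooth function of the pre-activations by $O(\|V\|^3)$. Apply this to the statistics in \eqref{eq:bn}, level by level, and then to the losses. We obtain
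\[
\Obj(W)\ge\Obj^\circ(W)-O(\|W-W^\star\|^3)\ge\Obj(W^\star)-O(\|W-W^\star\|^3),
\]
using $\Obj^\circ(W^\star)=\Obj(W^\star)$. Hence $\nabla\Obj(W^\star)=0$ and $\nabla^2\Obj(W^\star)\succeq0$.
\end{proof}

\end{document}
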